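# Patchwork Bounds: What Retraining Can and Cannot Certify About Rashomon Sets Across Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of good models can show that predictions or explanations vary over a Rashomon set. It cannot show that they are stable. We determine which upper bounds can be certified when each model class is accessed only through exact weighted risk minimization on $n$ fixed inputs. We allow any bounded loss with finitely many labels, and any statistic that is a minimum of finitely many bounded per-input averages over $k$ models. The answer is an explicit relaxation, the *patchwork bound*. For fixed numbers of classes, labels, models and averages, $O(\eta^{-2})$ retrainings attain it up to slack $\eta$, independently of $n$ and of the complexity of the classes. This rate is optimal in the worst case. The bound itself is optimal on every instance, up to a small perturbation. Once models may change a $\delta$-fraction of their predictions and the cutoff is raised by $\delta$, improving the bound by more than $\delta$ takes exponentially many retrainings in $n$. For finite prediction sets, every gap between the bound and the truth also yields NP-hardness, even when polynomial-time training code is given. For Rashomon capacity in bounded regression, the corresponding limit is the cutoff minus the risk of a best admissible ensemble.

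**Keywords:** Rashomon Effect · Predictive Multiplicity · Feature Importance · Oracle Complexity · Hardness of Approximation

## 1 Introduction

The *Rashomon effect* [2] occurs when several models fit the same data about equally well but differ in other respects. The *Rashomon set* [10] collects these models. Most questions about it concern all of its members: can two good models disagree on many individuals, and does every good model rely on a given feature? Complete constructions are available only for special model classes [24, 25].

Ewald et al. [9] argue that the analysis should not depend on one class. Their *CASHomon sets* range over several classes, as in *combined algorithm selection and hyperparameter optimization* (CASH), and treat each training procedure as a black box. They want to know how much variability exists among all good models. However, they point out that tuning generally reaches only some of these models. A small measured variability may therefore reflect either a stable problem or an incomplete search.

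We ask how much can be established about *all* good models if the black boxes may be retrained on arbitrarily reweighted and relabeled data. Throughout, the inputs are fixed, training is exact, the loss is bounded, and the statistic is built from per-input averages over $k$ models. Our contributions are as follows.

1. We define the *patchwork bound* $B$, an upper bound on the largest value $S$ of the statistic over the Rashomon set (Section 3).
2. We give an algorithm that certifies $B$ up to slack $\eta$ with $O(\eta^{-2})$ retrainings, for fixed numbers of classes, labels, models and averages. The dependence on $\eta$ cannot be improved in general (Section 4).
3. We prove that $B$ is the limit of retraining on *every* instance. After an arbitrarily small enlargement of the classes and the cutoff, certifying noticeably less takes exponentially many retrainings in the number of inputs (Section 5.1).
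4. For finite prediction sets, we turn every rational instance with $S<B$ into an NP-hard problem with essentially the same gap, in which all classes have exact polynomial-time training algorithms (Section 5.2).
5. For the regression Rashomon capacity of [9] with bounded predictions, we obtain the limit in closed form. It can be computed with $O(\eta^{-1}\log\eta^{-1})$ unweighted least-squares fits per class (Section 5.3).

## 2 Related Work

This work connects (i) the computation of Rashomon statistics with (ii) lower bounds for optimization through oracles.

**Rashomon sets and predictive multiplicity.** Class-specific methods exist for sparse trees [12, 24] and additive models [25]. Marx et al. [19] compute multiplicity measures for linear classifiers by integer programming. Estimates from sampled models bound multiplicity only from below, as Hsu and Calmon [13] note.

The closest predecessors of our algorithm are the Lagrangian bounds on model class reliance of Fisher et al. [10] and the method of Coston et al. [4]. The latter builds on Agarwal et al. [1] and optimizes a disparity measure of *one* randomized model under a loss constraint. We use the same primal–dual template. Our relaxation also handles nonlinear interactions between several models, and we prove that it cannot be tightened.

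Our regression formula rests on the ambiguity decomposition of Krogh and Vedelsby [15]. Eaton et al. [8] use that identity to bound disagreement between near-optimal models. Wainwright [23] refits a black box on perturbed targets to bound its excess risk.

**Oracle lower bounds.** Particular nonlinear problems are known to be intractable with a linear optimization oracle [3, 17]. Those proofs hide solutions from the oracle, as does the recent lower bound of Okoroafor [20] for multicalibration. The model for a general theorem of our kind is the conversion of gap instances into hardness, due to Raghavendra [21] for constraint satisfaction and Vondrák [22] for submodular maximization. Replacing a random hidden object by a list-decodable code is an idea of Dobzinski and Vondrák [6]. Imitating a randomized classifier by choosing a model separately for each input appears in Cotter et al. [5]. We are not aware of an earlier characterization of what retraining can certify about a Rashomon set.

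## 3 Formalization of Certified Rashomon Statistics

Fix distinct inputs $x_1,\dots,x_n$, a label set $\{1,\dots,g\}$ and a compact metric space $A$ of predictions. Let $L(y,a)\in[0,1]$ be a loss that is continuous in $a$, and write $\ell(a)=(L(y,a))_{y\le g}$. We identify a model with its prediction vector $f\in A^n$. The *model classes* $F_1,\dots,F_M\subseteq A^n$ are nonempty and compact, and otherwise arbitrary. All distributions on models or predictions below have finite support.

### 3.1 Background on Retraining

A *weighted dataset* $w\in[0,\infty)^{n\times g}$ gives weight $w_{iy}$ to the example $(x_i,y)$. Its risk is
$$R_w(f)=\frac1n\sum_{i=1}^n\langle w_i,\ell(f_i)\rangle .$$
An *inducer* for class $m$ is a map with $\mathcal I_m(w)\in\arg\min_{f\in F_m}R_w(f)$. We refer to one evaluation as a *call*. Calls cover reweighting, resampling and relabeling, and the weights need not be bounded.

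The observed data form a weighted dataset $w^0$ with $\|w^0_i\|_1\le1$, and we write $R=R_{w^0}$. Usually $w^0_i$ is the unit vector of the observed label, or zero if $x_i$ is unlabeled. The framework includes the 0–1 loss and the Brier score. Up to an additive constant, it also includes regression on $[0,1]$, since
$$(a-y)^2=(1-y)a^2+y(a-1)^2-y(1-y).$$

For a cutoff $h$, the *full CASHomon set* is
$$\mathcal{CS}(h)=\{f\in F_1\cup\dots\cup F_M: R(f)\le h\}.$$
It contains every good model that tuning within these classes could produce. One call per class finds a reference model $f_{\rm ref}$ of minimal risk $R^*$. We therefore treat $h\ge R^*$ as given. Cutoffs above $1$ are equivalent to $1$.

A *statistic* of $k$ models is a function $\Psi=\min_{r\le d}\Psi_r$, where
$$\Psi_r(f^1,\dots,f^k)=\frac1n\sum_{i=1}^n\psi_{r,i}(f^1_i,\dots,f^k_i)$$
and each $\psi_{r,i}:A^k\to[0,1]$ is continuous. Our target is
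$$S(h)=\max\{\Psi(f^1,\dots,f^k): f^1,\dots,f^k\in\mathcal{CS}(h)\}.$$
Up to rescaling, examples are group disparities, permutation feature importance, the disagreement of two models, and the smallest pairwise disagreement among $k$ models. The last example determines the packing numbers of $\mathcal{CS}(h)$.

An *auditor* is a randomized algorithm that knows the loss, data, statistic and cutoff. It accesses the classes only through adaptive calls and outputs a number $U$. It is *$\xi$-sound* if $\Pr[U\ge S(h)]\ge1-\xi$ for all classes and all inducers.

### 3.2 From CASHomon Sets to Patchworks

A *patchwork* $\nu=(\nu_1,\dots,\nu_n)$ assigns a distribution on $A^k$ to each input. Sampling independently at each input produces $k$ models, which need not belong to any class. Let $\Psi_r(\nu)$ be the expected value of $\Psi_r$, and put $\Psi(\nu)=\min_r\Psi_r(\nu)$. Let $R^j(\nu)$ be the expected risk of the $j$-th model.

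**Definition 1.** A patchwork is *$\eta$-admissible* at $h$ if there are class indices $m_1,\dots,m_k$ and distributions $P_j$ on $F_{m_j}$ such that
$$R^j(\nu)\le h+\eta\quad\text{for all }j,\qquad\text{and}\qquad \frac1n\sum_{i=1}^n\Delta_i\le\eta,$$
where
$$\Delta_i=\sum_{j=1}^k\Big\|\big(\mathbb E_{f\sim P_j}\ell(f_i)-\mathbb E_{a\sim\nu_i}\ell(a^j)\big)_+\Big\|_1 .$$
Let $B_\eta(h)$ be the supremum of $\Psi(\nu)$ over these patchworks. The *patchwork bound* is $B(h)=B_0(h)$.

For $\eta=0$, the condition says that the $j$-th model is good on the observed data, but has no expected advantage over the mixture $P_j$ on any labeled example. Training then has no reason to prefer it. The coupling of the $k$ predictions is free. Each $P_j$ stays inside one class, because each class has its own inducer.

Point masses show that $S(h)\le B(h)$. Moreover, $B_\eta(h)$ decreases to $B(h)$ as $\eta\downarrow0$ (Lemma 1). Appendix A gives a small example.

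## 4 An Efficient Algorithm for Certifying CASHomon Sets

The statistic couples several models and may be nonconvex in their predictions, so an inducer cannot optimize it directly. We instead optimize it over unconstrained predictions, one input at a time. Example weights penalize predictions that outperform the classes. The inducers are needed only to find the best response of each class to these weights.

### 4.1 The PATCH Algorithm

The algorithm maintains multipliers
$$z=(\alpha,\lambda,w)\in Z=[0,1]^d\times[0,1]^k\times[0,1]^{k\times n\times g}.$$
In inner products on this space, the last block is weighted by $1/n$. For $a,f\in(A^n)^k$ and $\tau\in[0,1]$, define
$$G(a,f,\tau)=\Big(\big(\Psi_r(a)-\tau\big)_r,\ \big(h-R(a^j)\big)_j,\ \big(\ell(a^j_i)-\ell(f^j_i)\big)_{j,i}\Big).$$

**Algorithm 1 (PATCH).**

*Input:* inducers, statistic, cutoff $h\le1$, slack $\eta>0$. Put $D=d+k+kg$ and $T=\lceil D/\eta\rceil^2$.

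For each $\mathbf m\in\{1,\dots,M\}^k$, start from $z=0$ and repeat the following for $t=1,\dots,T$.

1. Train $f^j\leftarrow\mathcal I_{m_j}(w^j)$ for $j=1,\dots,k$.
2. For each $i$, choose $a_i\in A^k$ maximizing $\sum_r\alpha_r\psi_{r,i}(a_i)+\sum_j\langle w^j_i-\lambda_jw^0_i,\ell(a_i^j)\rangle$.
3. Put $V_t\leftarrow\langle z,G(a,f,0)\rangle$. If $V_t<0$, discard $\mathbf m$.
4. Put $\tau_t\leftarrow\min\{1,V_t/\|\alpha\|_1\}$, with $\tau_t=1$ if $\alpha=0$.
5. Replace $z$ by $z-G(a,f,\tau_t)/\sqrt T$, clipped to $Z$.

*Output:* the maximum $U$, over all $\mathbf m$ not discarded, of $\min_t\tau_t$.

**Theorem 1.** *In the setting of Section 3, PATCH makes at most $kM^k\lceil(d+k+kg)/\eta\rceil^2$ calls, and its output satisfies*
$$S(h)\le B(h)\le U\le B_\eta(h)+\eta .$$

**Theorem 2.** *Consider one class of binary classifiers under the 0–1 loss, the disagreement rate of two models, and $h=1$. Let $0<\eta\le1/20$, and let $n$ be large enough in terms of $\eta$. Suppose an auditor achieves $S(h)\le U\le B_\eta(h)+\eta$ with probability at least $2/3$ for every class and inducer. Then it needs at least $1/(200\eta^2)$ calls in the worst case.*

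Theorems 1–4 are proved in Appendix B.

**Implementation Notes.** Step 2 does not involve the model classes. For finite $A$, it takes $n|A|^k$ evaluations. Each run may be stopped early without losing validity. If the inducers are only accurate to within $\gamma$ on weights in $[0,1]$, add $k\gamma$ to $V_t$ in Step 3. The inequalities of Theorem 1 then hold with $\eta+k\gamma$ in place of $\eta$.

## 5 Optimality and Applications

The patchwork bound can exceed the truth. This leaves three research questions (RQs).

- **RQ 1.** Can a better retraining strategy certify a smaller bound?
- **RQ 2.** Does it help to have the training code?
- **RQ 3.** What does the limit mean for predictive multiplicity and feature importance?

### 5.1 The Limit of Retraining

Let $F_m^\delta$ consist of all vectors that differ from a member of $F_m$ on at most $\delta n$ inputs. We use the superscript $\delta$ for quantities computed from these enlarged classes. Undoing the changes shows that
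$$S^\delta(h+\delta)\le S(h+2\delta)+k\delta. \tag{1}$$
So the enlargement changes the true answer only as much as a small change of cutoff does, plus $k\delta$.

Some perturbation is necessary for a lower bound on every instance. Under the 0–1 loss, very large weights can fix predictions one at a time, which lists a small Rashomon set outright [16].

Below, $\kappa\ge1$ is an integer that depends only on the loss (Lemma 2).

**Theorem 3.** *Take any instance of Section 3. Let $\eta\ge1/n$ and $\delta=4\kappa^2\eta\le1$. Run a $\xi$-sound auditor with at most $T$ calls on the classes $F_m^\delta$, with any inducers, at cutoff $h+\delta$. Then*
$$\Pr\big[U\ge B_\eta(h)-\delta\big]\ \ge\ 1-\xi-(kT+k+d)\,e^{-2\eta^4n}.$$

The same quantity $B_\eta(h)$ appears in Theorems 1 and 3. Hence, with the stated probability, no auditor on the perturbed instance improves on the original output of PATCH by more than $\delta+\eta$. The proof adds only $k$ models to the enlarged classes, so it does not rely on a large increase in their size.

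The two theorems give an exact threshold. The *$N$-fold replication* of an instance replaces each input by $N$ distinct inputs with the same data, the same functions $\psi_{r,i}$ and the same predictions.

**Corollary 1.** *Fix an instance and $\zeta>0$. Let $\eta>0$ be sufficiently small and $\delta=4\kappa^2\eta$. Consider the $\delta$-enlargement of the $N$-fold replication at cutoff $h+\delta$.*

1. *PATCH certifies a bound of at most $B(h)+\zeta$ with a number of calls independent of $N$.*
2. *A $\frac13$-sound auditor that outputs less than $B(h)-\zeta$ with probability at least $\frac23$ needs $e^{\Omega(N)}$ calls.*

### 5.2 The Limit with Access to the Training Code

**Theorem 4.** *Fix an instance with finite $A$ and rational data, and a rational $\eta>0$ with $\delta=4\kappa^2\eta\le1$. From a Boolean formula $\Phi$, one can construct in polynomial time a replication of the instance and programs for exact polynomial-time inducers of classes $F_m^\Phi$ on it. Their statistic $S^\Phi$ satisfies the following.*

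1. *If $\Phi$ is unsatisfiable, then $S^\Phi(h+\delta)\le S(h+2\delta)+k\delta$.*
2. *If $\Phi$ is satisfiable, then $S^\Phi(h+\delta)\ge B(h)-\delta$.*

For finite $A$, we have $S(h+2\delta)=S(h)$ when $\delta$ is small. Thus, whenever $S(h)<B(h)$, it is NP-hard to separate values at most $S(h)+\zeta$ from values at least $B(h)-\zeta$, for every small $\zeta>0$. Efficient training therefore does not imply efficient analysis of Rashomon sets, unless P = NP.

### 5.3 An Application Perspective

**Rashomon Capacity.** Consider regression with targets $y\in[0,1]^n$ and classes $F_m\subseteq[0,1]^n$. Use the norm $\|v\|^2=\frac1n\sum_iv_i^2$ and the risk $R(f)=\|f-y\|^2$, and let $R^*\le h\le1$. The dataset-level capacity of Ewald et al. [9] is
$$\mathrm{RC}(h)=\sup_{P\text{ on }\mathcal{CS}(h)}\mathbb E_P\|f-\mathbb E_Pf\|^2 .$$
Define the set of *admissible ensembles* and the associated bound by
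$$\mathcal E_h=\operatorname{conv}\bigcup_{m}\{\mathbb E_Pf: P\text{ on }F_m,\ \mathbb E_PR(f)\le h\},\qquad C(h)=h-\min_{q\in\mathcal E_h}R(q).$$

**Theorem 5.** *In this regression setting, the following hold.*

1. *$\mathrm{RC}(h)\le C(h)$.*
2. *For $0<\eta\le\frac12$, a number $U$ with $C(h)\le U\le C(h+\eta)+2\eta$ can be computed from $O(M\eta^{-1}\log\eta^{-1})$ exact unweighted least-squares fits with real targets.*
3. *Let the prediction space be $[-1,2]$. Let $\eta\ge1/n$ and $\delta=4\kappa^2\eta\le1$, where $\kappa$ is now an absolute constant. Consider an auditor that is $\xi$-sound for $\mathrm{RC}$ and makes at most $T$ least-squares fits with arbitrary nonnegative weights and real targets. On the classes $F^\delta_m$ at cutoff $h+10\delta$, it outputs at least $C(h)-11\delta$ with probability at least $1-\xi-\lceil1/\delta\rceil(T+2)e^{-2\eta^4n}$.*

The proof is in Appendix C. For $h=R^*+\varepsilon$, the certifiable capacity is $\varepsilon$ plus the amount by which an admissible ensemble improves on the reference model. For a single convex class it equals $\varepsilon$. All fits in part 2 use targets $y+t(y-q)$, where $q$ is the current ensemble. Certification thus needs one additional scalar hyperparameter $t$, applied adaptively.

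The dataset-level classification capacity is covered by the general theorems, up to an additive $(g-1)/k$ (Appendix C).

**Disagreement.** Under the 0–1 loss, let $S(h)$ be the largest disagreement rate of two good models. Let $\widehat S$ be its least nondecreasing concave majorant on $[R^*,1]$. Then
$$S(h)\le B(h)\le2\widehat S(h). \tag{2}$$
So the certificate is small whenever true disagreement grows slowly with the cutoff. The factor $2$ is sharp (Appendix A). By Theorem 4, approximating the maximal disagreement within any smaller constant factor is NP-hard, even for efficiently trainable classes.

**Feature Importance.** Add the permuted inputs as unlabeled points. Permutation importance is then a rescaled statistic with $k=d=1$. Whether a variable importance cloud [7] for $p$ features meets a given box is decided by a statistic with $k=1$ and $d=2p$.

Under the 0–1 loss and for $k=1$, the patchwork bound is the optimum over randomized classifiers within a class. This is the type of relaxation used in [4], and Theorems 3 and 4 show that it is the best generic one.

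Under the Brier loss $\frac12\|a-e_y\|_2^2$, there is a further obstacle. Suppose the permuted inputs differ from the observed ones. At each permuted input, replace the reference prediction $q$ by a vertex of the simplex drawn from $q$. This raises the expected loss of every label by $\frac12(1-\|q\|_2^2)$ and leaves $R$ unchanged, so the resulting patchwork is $0$-admissible. The certifiable upper bound on importance therefore exceeds the reference importance by at least the average of this quantity. This holds even if no model in the classes uses the feature.

## 6 Discussion, Limitations and Future Work

For statistics built from per-input averages, one relaxation describes what retraining can certify about Rashomon sets across model classes. It is reached with a number of calls that does not depend on the size of the data or the complexity of the classes. After a small perturbation, improving it takes exponentially many calls. A search for good models, such as that of [9], and a patchwork certificate are complementary: together they bracket the true value.

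Several limitations remain. The results are theoretical and concern a fixed set of inputs, so population statements need a separate generalization argument. Certificates require inducers that are exact or have a known optimization error. The general call bound grows like $M^k$, and we have not optimized the exponent $\eta^4n$ in Theorem 3. Measures that choose a different model for each individual, such as ambiguity [19], are not covered at fixed $k$. Finally, the lower bounds concern methods that work for all classes. Identifying structural properties of specific classes that permit smaller certificates is a natural next step.

## References

1. Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., Wallach, H.: A reductions approach to fair classification. ICML (2018)
2. Breiman, L.: Statistical modeling: The two cultures. Stat. Sci. 16(3) (2001)
3. Bruggmann, S., Zenklusen, R.: Submodular maximization through the lens of linear programming. arXiv:1711.11316 (2017)
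4. Coston, A., Rambachan, A., Chouldechova, A.: Characterizing fairness over the set of good models under selective labels. ICML (2021)
5. Cotter, A., Gupta, M., Narasimhan, H.: On making stochastic classifiers deterministic. NeurIPS (2019)
6. Dobzinski, S., Vondrák, J.: From query complexity to computational complexity. STOC (2012)
7. Dong, J., Rudin, C.: Exploring the cloud of variable importance for the set of all good models. Nat. Mach. Intell. 2(12) (2020)
8. Eaton, E., Goel, S., Hussing, M., Kearns, M., Roth, A., Sengupta, S., Sorrell, J.: Model agreement via anchoring. arXiv:2602.23360 (2026)
9. Ewald, F.K., Binder, M., Bischl, B., Feurer, M., Casalicchio, G.: CASHomon sets: Efficient Rashomon sets across multiple model classes and their hyperparameters. arXiv:2603.15321 (2026)
10. Fisher, A., Rudin, C., Dominici, F.: All models are wrong, but many are useful. JMLR 20(177) (2019)
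11. Guruswami, V., Sudan, M.: Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory 45(6) (1999)
12. Heile, Z., McTavish, H., Babbar, V., Seltzer, M., Rudin, C.: From Rashomon theory to PRAXIS: Efficient decision tree Rashomon sets. arXiv:2606.00202 (2026)
13. Hsu, H., Calmon, F.: Rashomon capacity: A metric for predictive multiplicity in classification. NeurIPS (2022)
14. Jaggi, M.: Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML (2013)
15. Krogh, A., Vedelsby, J.: Neural network ensembles, cross validation, and active learning. NeurIPS (1994)
16. Lawler, E.L.: A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Manag. Sci. 18(7) (1972)
17. Lee, J., Onn, S., Weismantel, R.: Intractability of approximate multi-dimensional nonlinear optimization on independence systems. arXiv:1001.5056 (2010)
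18. Liu, Y., Yao, X.: Ensemble learning via negative correlation. Neural Netw. 12(10) (1999)
19. Marx, C., Calmon, F., Ustun, B.: Predictive multiplicity in classification. ICML (2020)
20. Okoroafor, P.: The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363 (2026)
21. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? STOC (2008)
22. Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. 42(1) (2013)
23. Wainwright, M.J.: Wild refitting for black box prediction. arXiv preprint (2025)
24. Xin, R., Zhong, C., Chen, Z., Takagi, T., Seltzer, M., Rudin, C.: Exploring the whole Rashomon set of sparse decision trees. NeurIPS (2022)
25. Zhong, C., Chen, Z., Liu, J., Seltzer, M., Rudin, C.: Exploring and interacting with the set of good sparse generalized additive models. NeurIPS (2023)
26. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. ICML (2003)

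## A Illustrative Example

Under the 0–1 loss, the entries of $\ell(a)$ have a constant sum. Hence $\Delta_i=0$ holds exactly when, for every $j$, the $j$-th marginal of $\nu_i$ is the law of $f_i$ under $P_j$.

Take $h=1$ and the single class $\{000,011,101,110\}$. Any two members disagree on two of the three inputs, so $S=2/3$. Under the uniform mixture, each prediction is a fair coin. Two fair coins can be coupled so that they always differ, so $B=1$. After replication and enlargement, retraining cannot efficiently exclude a pair of opposite classifiers. If the four models instead form four separate classes, then $B=2/3$.

More generally, take all parity functions on $\{0,1\}^b$. Then $S(1)=\widehat S(1)=\frac12$, while the same coupling gives $B(1)\ge1-2^{-b}$. So the factor in (2) is sharp.

To prove (2), let $\operatorname{dis}$ denote the disagreement rate, and let $\nu$ be $0$-admissible. Two predictions can differ only if one of them differs from that of $f_{\rm ref}$. Equality of the marginals and Jensen's inequality give
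$$\Psi(\nu)\le\sum_{j=1}^2\mathbb E_{P_j}\operatorname{dis}(f,f_{\rm ref})\le\sum_{j=1}^2\mathbb E_{P_j}\widehat S(R(f))\le2\widehat S(h).$$

## B PATCH Algorithm and Analysis

### B.1 Setup and Definitions

We first record how the relaxation reacts to perturbations.

**Lemma 1.** *The supremum defining $B_\eta(h)$ is attained, and $B_\eta(h)\downarrow B(h)$ as $\eta\downarrow0$. Replication changes neither $S$ nor $B_\eta$. Moreover, $B^\delta_\eta(h+\delta)\le B_{\eta+kg\delta}(h)$.*

*Proof.* There are finitely many choices of class indices. For each choice, the objective and the constraints depend continuously on finitely many expectations. These range over convex hulls of compact sets in finite dimension, which are compact. This gives attainment. Also, any limit point of optimizers as $\eta\downarrow0$ is $0$-admissible, which gives the convergence.

Replication clearly preserves $S$. Copying a patchwork to the replicas preserves its value and admissibility. Conversely, averaging over the replicas preserves all $\Psi_r$ and $R^j$. By convexity, it does not increase the mean of the $\Delta_i$.

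For the last claim, map each member of $F_m^\delta$ to a member of $F_m$ that differs from it on at most $\delta n$ inputs. Applying this map to the $P_j$ increases the mean of the $\Delta_i$ by at most $kg\delta$. ∎

For a weight vector $w\in[0,\infty)^g$ at one input, define the *regret* and its *range* by
$$\rho(a)=\langle w,\ell(a)\rangle-\min_{a'\in A}\langle w,\ell(a')\rangle,\qquad s=\max_{a\in A}\rho(a).$$
Let $K=\operatorname{conv}\ell(A)$.

**Lemma 2.** *There are a distribution $\beta$ on $A$ and an integer $\kappa\ge1$, depending only on the loss, such that for all $w\ge0$ and $u,u'\in K$,*
$$\mathbb E_\beta\,\rho\ge s/\kappa,\qquad\text{and}\qquad\langle w,u-u'\rangle\le\kappa s\,\|(u-u')_+\|_1 .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(K-K)$. If $\Pi=0$, both claims are trivial. Otherwise, choose $\beta$ so that $\mathbb E_\beta\ell$ lies in the relative interior of $K$. Then $K$ contains a relative ball of some radius $r_0>0$ around this point, and therefore
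$$r_0\|\Pi w\|_2\le\mathbb E_\beta\,\rho\le s\le\sqrt g\,\|\Pi w\|_2 .$$
This gives the first claim for $\kappa\ge\sqrt g/r_0$.

By Carathéodory's theorem for cones, $\Pi w=\Pi w'$ for some $w'\ge0$ whose support indexes linearly independent vectors $\Pi e_y$. There are finitely many such supports. Hence $\|w'\|_\infty\le c\|\Pi w\|_2\le cs/r_0$, where $c$ depends only on the loss. Finally,
$$\langle w,u-u'\rangle=\langle w',u-u'\rangle\le\|w'\|_\infty\|(u-u')_+\|_1 .$$
This gives the second claim for $\kappa\ge c/r_0$. ∎

The next lemma underlies Theorems 3 and 4. It shows that a model can beat the enlarged class only by failing one *bounded* test, however uneven the weights are.

Fix $0<\eta\le1$ and a weighted dataset $w$. Let $\rho_i$ and $s_i$ be the regret and range of $w_i$. Let $s_*$ be the $\lceil\eta n\rceil$-th largest of the $s_i$. Define the *test functions*
$$\varphi_i=\frac{\rho_i}{\max\{s_i,s_*\}}:A\to[0,1],$$
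with the convention that all $\varphi_i=0$ if $s_*=0$.

**Lemma 3.** *Let $\eta\ge1/n$ and $\delta=4\kappa^2\eta\le1$. Let $\nu$ be $\eta$-admissible at $h$, with class indices $m_j$ and mixtures $P_j$. Put*
$$\theta_i=\min\{1,\kappa^2(\Delta_i+\eta)\},\qquad\nu'_i=(1-\theta_i)\nu_i+\theta_i\beta^{\otimes k}.$$

1. *We have $\Psi(\nu')\ge\Psi(\nu)-2\kappa^2\eta$, and $R^j(\nu')\le h+\eta+2\kappa^2\eta$ for all $j$.*
2. *For all $w$ and $j$, every $c\in A^n$ with $R_w(c)<\min_{f\in F^\delta_{m_j}}R_w(f)$ satisfies*
$$\frac1n\sum_{i=1}^n\Big(\mathbb E_{a\sim\nu'_i}\varphi_i(a^j)-\varphi_i(c_i)\Big)>\eta^2. \tag{3}$$

*Proof.* The mean of the $\theta_i$ is at most $2\kappa^2\eta$, which gives part 1.

For part 2, let $H=\{i:s_i>s_*\}$, so that $|H|<\eta n$. Suppose first that $s_*=0$. Changing any member of $F_{m_j}$ on $H$ then gives zero regret everywhere, so no such $c$ exists.

Now let $s_*>0$. We claim that
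$$\mathbb E_{\nu'_i}\rho_i(a^j)\ge(1-\theta_i)\,\mathbb E_{P_j}\rho_i(f_i)+\eta s_i. \tag{4}$$
If $\theta_i=1$, this follows from Lemma 2 and $1/\kappa\ge\eta$. Otherwise, Lemma 2 bounds the left side from below by
$$(1-\theta_i)\big(\mathbb E_{P_j}\rho_i(f_i)-\kappa s_i\Delta_i\big)+\theta_is_i/\kappa .$$
Since $\theta_i/\kappa=\kappa(\Delta_i+\eta)$, this proves (4).

Divide (4) by $\max\{s_i,s_*\}$ and sum over $i$. At least $\eta n$ indices have $s_i\ge s_*$. Hence some $f$ in the support of $P_j$ satisfies
$$\sum_i(1-\theta_i)\varphi_i(f_i)\le\sum_i\mathbb E_{\nu'_i}\varphi_i(a^j)-\eta^2n=:W .$$
Let $J$ index the $\lceil\sum_i\theta_i\rceil$ largest values $\varphi_i(f_i)$. Because $0\le\theta_i\le1$, we have $\sum_i\theta_i\varphi_i(f_i)\le\sum_{i\in J}\varphi_i(f_i)$. It follows that $\sum_{i\notin J}\varphi_i(f_i)\le W$.

Obtain $f'$ from $f$ by using zero-regret predictions on $J\cup H$. We have
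$$|J|+|H|\le2\kappa^2\eta n+1+\eta n\le\delta n,$$
so $f'\in F^\delta_{m_j}$. The inequality $s_*\varphi_i\le\rho_i$ holds for every $i$, with equality outside $H$. Since $R_w(c)<R_w(f')$,
$$s_*\sum_i\varphi_i(c_i)\le\sum_i\rho_i(c_i)<\sum_i\rho_i(f'_i)\le s_*W .$$
This is (3). ∎

### B.2 Convergence Theorem

*Proof of Theorem 1.* The number of calls is immediate. Fix $\mathbf m$. In round $t$, Steps 1 and 2 jointly maximize $\langle z_t,G(a,f,0)\rangle$ over $a\in(A^n)^k$ and $f\in\prod_jF_{m_j}$.

*Validity.* Let $\nu$ be $0$-admissible with indices $\mathbf m$. Draw $a$ from $\nu$ and $f^j$ from $P_j$. The last two blocks of $\mathbb E\,G(a,f,0)$ are nonnegative, so
$$V_t\ge\mathbb E\langle z_t,G(a,f,0)\rangle\ge\|\alpha_t\|_1\Psi(\nu)\ge0 .$$
Thus $\mathbf m$ is not discarded, and $\tau_t\ge\Psi(\nu)$ for every $t$. Hence $U\ge B(h)$.

*Accuracy.* Suppose $\mathbf m$ is not discarded, and write $G_t=G(a_t,f_t,\tau_t)$. Step 4 ensures that $\langle z_t,G_t\rangle\ge0$. We have $\|G_t\|^2\le D$, and $\|z\|^2\le D$ for all $z\in Z$.

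We now use the standard analysis of online gradient descent [26]. Clipping is a projection, so for every $z\in Z$,
$$\|z_{t+1}-z\|^2\le\|z_t-z\|^2-\frac2{\sqrt T}\langle z_t-z,G_t\rangle+\frac DT .$$
Summing gives $\sum_t\langle z_t-z,G_t\rangle\le D\sqrt T$. Therefore
$$\Big\langle z,\frac1T\sum_tG_t\Big\rangle\ge-\frac D{\sqrt T}\ge-\eta\qquad\text{for all }z\in Z. \tag{5}$$

Let $\nu_i$ and $P_j$ be the empirical distributions of $a_{t,i}$ and $f^j_t$ over the rounds. We apply (5) to three choices of $z$.

- A unit vector in the second block gives $R^j(\nu)\le h+\eta$.
- The indicator of the negative entries in the third block of $\sum_tG_t$ gives $\frac1n\sum_i\Delta_i\le\eta$.
- A unit vector in the first block gives $\Psi_r(\nu)\ge\min_t\tau_t-\eta$.

So $\nu$ is $\eta$-admissible, and $\min_t\tau_t\le B_\eta(h)+\eta$. ∎

With $\gamma$-accurate inducers, the corrected $V_t$ still dominates the joint maximum, and $\langle z_t,G_t\rangle\ge-k\gamma$. This proves the claim in the implementation notes.

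*Proof of Theorem 2.* Let $J$ be the largest odd integer at most $1/(25\eta^2)$. Let $F$ consist of $J$ independent uniform vectors in $\{\pm1\}^n$, and let $\sigma$ be their coordinatewise majority.

A sum $X$ of $J$ independent signs satisfies
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{J/3}$$
by Hölder's inequality. By symmetry, each of the $J$ vectors $f$ has $\mathbb E\,\sigma_if_i\ge1/\sqrt{3J}$. With probability $1-o(1)$ as $n\to\infty$, all of them therefore satisfy
$$\frac1n\sum_i\sigma_if_i\ge\frac1{2\sqrt J}\ge\frac52\eta .$$

For signs $a^1,a^2$, we have $\mathbf 1[a^1\ne a^2]\le1-\sigma_i(a^1+a^2)/2$. Under the binary 0–1 loss, $\Delta_i=\frac12\sum_j|\mathbb E_{\nu_i}a^j-\mathbb E_{P_j}f_i|$. On the event above, these facts give $B_\eta(1)\le1-\frac52\eta+\eta$. So on $F$, the auditor outputs $U<1$ with probability at least $\frac23-o(1)$.

Now add $c$ and $-c$ to $F$, where $c$ is a fresh uniform vector. The new class has $S(1)=1$. Let all inducers break ties by independent continuous priorities attached to the sampled vectors. Suppose the auditor makes at most $T$ calls.

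In a run on $F\cup\{c\}$, the $J+1$ items are exchangeable. Hence $c$ is returned with probability at most $T/(J+1)$. If it is not returned, the run equals the run on $F$, and $c$ loses every call of that run. The same holds for $-c$. Thus the runs on $F$ and on $F\cup\{c,-c\}$ agree except with probability $2T/(J+1)$.

On the larger class, $U<1$ has probability at most $\frac13$. Hence $2T/(J+1)\ge\frac13-o(1)$. For large $n$, this gives
$$T\ge\frac{J+1}7\ge\frac17\Big(\frac1{25\eta^2}-1\Big)\ge\frac1{200\eta^2}.\qquad∎$$

### B.3 The Retraining Lower Bound

*Proof of Theorem 3.* Take an $\eta$-admissible $\nu$ with $\Psi(\nu)=B_\eta(h)$, and construct $\nu'$ as in Lemma 3. Draw $a_i\sim\nu'_i$ independently for all $i$. By part 1 of that lemma and Hoeffding's inequality with deviation $\eta$,
$$\Psi(a)\ge B_\eta(h)-\delta\qquad\text{and}\qquad R(a^j)\le h+\delta\ \text{ for all }j, \tag{6}$$
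except with probability $(d+k)e^{-2\eta^2n}$.

Define $F'_m=F_m^\delta\cup\{a^j:m_j=m\}$. Its inducer gives the same answer as the inducer of $F_m^\delta$, unless an added model has strictly smaller risk. In that case it returns a best added model. This is an exact inducer.

Fix the auditor's random bits and consider its run on the classes $F_m^\delta$. The calls in this run do not depend on $a$. For a given call to class $m_j$, the model $a^j$ can change the answer only if it satisfies (3). By Hoeffding's inequality, this has probability at most $e^{-2\eta^4n}$. By a union bound and induction over the calls, the runs on $(F^\delta_m)_m$ and $(F'_m)_m$ coincide except with probability $kTe^{-2\eta^4n}$.

For each fixed $a$ satisfying (6), soundness forces the output on $(F'_m)_m$ to be at least $B_\eta(h)-\delta$, except with probability $\xi$. Adding the three failure probabilities proves the theorem. ∎

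*Proof of Corollary 1.* By Theorem 1 and Lemma 1, PATCH outputs at most $B_{\eta+kg\delta}(h)+\eta$. For small $\eta$, this is at most $B(h)+\zeta$, uniformly in $N$.

Let $n_0$ be the number of original inputs, and take $\eta$ small enough that $\delta\le\zeta$. For large $N$, Theorem 3 shows that an auditor as in part 2 must satisfy $(kT+k+d)e^{-2\eta^4n_0N}\ge\frac13$. ∎

### B.4 The Computational Lower Bound

We use the following result of Guruswami and Sudan [11]. Let $E\subseteq\mathbb F_Q^2$ be a set of points, whose first coordinates may repeat, and let $1\le v<Q$. All polynomials of degree at most $v$ whose graphs contain more than $\sqrt{v|E|}$ points of $E$ can be listed in deterministic time polynomial in $Q$.

*Proof of Theorem 4.* Let the fixed instance have $n_0$ inputs. Take a $0$-admissible $\nu$ with $\Psi(\nu)=B(h)$. On any replication, Lemma 3 uses $\theta_i=\kappa^2\eta$. The resulting distributions $\nu'_1,\dots,\nu'_{n_0}$ are therefore the same on all replicas and do not depend on $\Phi$.

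*Construction.* Let $\Phi$ have $v\ge1$ variables. Choose a prime $Q\in[c_0v,2c_0v]$, where $c_0\ge256|A|^2/\eta^8$ is a sufficiently large integer constant. For each $i\le n_0$, choose a map $\sigma_i:\mathbb F_Q\to A^k$ that sends the uniform distribution to within total variation distance $\eta^2/2$ of $\nu'_i$. Such a map is obtained by rounding a fixed rational approximation of $\nu'_i$ to multiples of $1/Q$.

Replicate the instance $Q^3$ times, and index the inputs by $(i,x,u,b)$ with $x,u,b\in\mathbb F_Q$. For an assignment $\omega\in\{0,1\}^v$, put
$$\pi_\omega(x)=\sum_{e=1}^v\omega_ex^e,\qquad a(\omega)_{i,x,u,b}=\sigma_i\big(u\,\pi_\omega(x)+b\big).$$
With the enlargement taken after replication, define
$$F^\Phi_m=F^\delta_m\cup\{a^j(\omega):m_j=m,\ \omega\text{ satisfies }\Phi\}.$$

*The gap.* If $\Phi$ is unsatisfiable, then $F_m^\Phi=F_m^\delta$ and (1) applies. Suppose instead that $\omega$ satisfies $\Phi$. As $b$ varies, $u\pi_\omega(x)+b$ is uniform. So the empirical distribution of $a(\omega)$ on the replicas of $i$ is within $\eta^2/2$ of $\nu'_i$. Part 1 of Lemma 3 gives $\Psi(a(\omega))\ge B(h)-\delta$ and $R(a^j(\omega))\le h+\delta$ for all $j$.

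*Exact training.* Let a class $m$ and rational weights $w$ be given. We first minimize over $F_m^\delta$. For each of the constantly many members of $F_m$, we replace the $\lfloor\delta n\rfloor$ predictions of largest regret by zero-regret predictions, and we keep the best result.

It remains to find, for each $j$ with $m_j=m$, all $\omega$ for which $a^j(\omega)$ is strictly better. Compute the test functions $\varphi$ from $w$. Let $\mu_i(c)$ be the fraction of field elements that $\sigma^j_i$ maps to $c\in A$. For $x,y\in\mathbb F_Q$, compute
$$\Gamma_x(y)=\mathbb E_{i,u,b}\sum_{c\in A}\varphi_{i,x,u,b}(c)\Big(\mu_i(c)-\mathbf 1\big[\sigma^j_i(uy+b)=c\big]\Big),$$
where $i,u,b$ are uniform. Note that $\Gamma_x(y)\le1$.

If $a^j(\omega)$ is strictly better, then (3) and the choice of $\sigma_i$ give $\mathbb E_x\Gamma_x(\pi_\omega(x))>\eta^2/2$. Hence the graph of $\pi_\omega$ contains more than $\eta^2Q/4$ points of
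$$E=\{(x,y):\Gamma_x(y)>\eta^2/4\}.$$

We next bound $|E|$. For $y\ne y'$, the pair $(uy+b,uy'+b)$ is uniform on $\mathbb F_Q^2$. So for fixed $i$ and $c$, the functions
$$(u,b)\mapsto\mu_i(c)-\mathbf 1[\sigma_i^j(uy+b)=c],\qquad y\in\mathbb F_Q,$$
are orthogonal under the uniform measure, and each has norm at most $1$. Bessel's inequality, followed by the triangle inequality over $i$ and $c$, gives $\sum_y\Gamma_x(y)^2\le|A|^2$ for every $x$. Thus $|E|\le16|A|^2Q/\eta^4$. By the choice of $Q$,
$$\sqrt{v|E|}\le\eta^2Q/4 .$$

The Guruswami–Sudan algorithm therefore lists every relevant $\pi_\omega$. We keep the listed polynomials that encode satisfying assignments, construct their models, and compare them with the optimum over $F^\delta_m$. This is an exact polynomial-time inducer for $F^\Phi_m$. ∎

## C Rashomon Capacity

*Proof of Theorem 5.* All inner products are normalized by $1/n$. The set $\mathcal E_h$ is compact and nonempty. Let $q^*$ minimize $R$ over it.

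*Part 1.* For any $P$ on $\mathcal{CS}(h)$, splitting $P$ by class shows that $q=\mathbb E_Pf$ lies in $\mathcal E_h$. The ambiguity decomposition [15] gives
$$\mathbb E_P\|f-q\|^2=\mathbb E_PR(f)-R(q)\le h-R(q^*).$$

*Part 2.* Discard all classes whose minimal risk exceeds $h$. For $\|v\|\le1$, we first show how to find $p\in\mathcal E_{h+\eta}$ with
$$\langle v,p\rangle\ge\max_{q\in\mathcal E_h}\langle v,q\rangle-\eta. \tag{7}$$
It suffices to treat each class separately and keep the best result.

For $\lambda>0$, let $f_\lambda$ be the least-squares fit to the targets $y+v/(2\lambda)$. It maximizes $\langle v,f\rangle-\lambda R(f)$ over the class. Hence every $P$ on the class with $\mathbb E_PR\le h$ satisfies
$$\langle v,\mathbb E_Pf\rangle\le\langle v,f_\lambda\rangle+\lambda\big(h-R(f_\lambda)\big). \tag{8}$$
Comparison with the risk minimizer of the class also gives $R(f_\lambda)\le h+1/\lambda$. There are three cases.

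- If $R(f_{1/\eta})\ge h$, take $p=f_{1/\eta}$. Its risk is at most $h+\eta$, and the last term of (8) is nonpositive.
- If $R(f_\eta)\le h$, take $p=f_\eta$. The last term of (8) is at most $\eta$.
- Otherwise, bisection with $O(\log\eta^{-1})$ fits finds $\lambda<\lambda'\le\lambda+\eta$ with $R(f_\lambda)>h\ge R(f_{\lambda'})$. Let $p$ be the mean of the mixture of these two models whose mean risk is exactly $h$. Averaging the two instances of (8) with the same weights leaves an error of at most $\lambda'-\lambda\le\eta$.

This proves (7).

Now apply the Frank–Wolfe method [14]. Start at $q_0=f_{\rm ref}$. In round $t$, obtain $p_t$ from (7) with $v=y-q_t$. (For this choice of $v$, the fits trade accuracy against distance from the ensemble, as in negative correlation learning [18].) Put $q_{t+1}=q_t+\gamma_t(p_t-q_t)$ with $\gamma_t=2/(t+2)$.

Let $e_t=R(q_t)-R(q^*)-2\eta$. Expanding the square, and using (7) and the convexity of $R$, gives
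$$e_{t+1}\le(1-\gamma_t)e_t+\gamma_t^2 .$$
By induction, $e_t\le4/(t+2)$ for $t\ge1$. For $T=\lceil4/\eta\rceil$, output $U=h-R(q_T)+3\eta$. Then $U\ge C(h)$. Since $q_T\in\mathcal E_{h+\eta}$, we also have $U\le C(h+\eta)+2\eta$.

*Part 3.* On $A=[-1,2]$, use three formal labels with loss vector
$$\ell(a)=\big(a^2/4,\ (2-a)/3,\ (a+1)/3\big)\in[0,1]^3 .$$
Up to a constant, every weighted squared loss with a real target is a nonnegative combination of these entries. So every fit is a call in the sense of Section 3.

With $w_i^0=(0.4,\,0.6y_i,\,0)$, the risk $R_{w^0}$ equals $R/10$ plus a constant. Let $h'$ be the cutoff corresponding to $h$. Then $h'+\delta$ corresponds to $h+10\delta$. Put $k=\lceil1/\delta\rceil$ and $d=1$, and let $\psi_i$ be one tenth of the empirical variance of the $k$ predictions, with divisor $k$. At corresponding cutoffs, $\mathrm{RC}\ge10S$. Dividing the auditor's output by $10$ therefore gives a $\xi$-sound auditor for $S$.

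It remains to bound $B(h')$ from below. Write $q^*=\sum_m\alpha_m\mathbb E_{P_m}f$, where $\alpha$ is a probability vector and each $P_m$ with $\alpha_m>0$ is a distribution on $F_m$ with $\mathbb E_{P_m}R\le h$. Draw $m_1,\dots,m_k$ independently from $\alpha$. Given these indices, let $\nu_i$ be the joint law of
$$a^j=f^j_i+\sigma_j\sqrt{h-\mathbb E_{P_{m_j}}R},\qquad j=1,\dots,k,$$
where the models $f^j\sim P_{m_j}$ and the uniform signs $\sigma_j$ are all independent.

These predictions lie in $A$. The added term preserves their means, does not decrease their second moments, and raises the expected risk to exactly $h$. So $\nu$ is $0$-admissible at $h'$ for every choice of indices.

After averaging over the indices, the $a^j$ at input $i$ are independent and identically distributed with mean $q^*_i$. Their variance, averaged over $i$, is $h-R(q^*)=C(h)$. Their expected empirical variance, averaged over $i$, is therefore $(1-1/k)C(h)$. Some choice of indices attains at least this value. Since $C(h)\le1$, we obtain $10B(h')\ge C(h)-\delta$. Theorem 3 now gives an output of at least $C(h)-11\delta$ with the stated probability. ∎

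**Classification.** Let $H$ be the entropy in nats. The dataset-level capacity in [9] is the supremum, over $P$ on $\mathcal{CS}(h)$, of
$$\frac1n\sum_i\big(H(\mathbb E_Pf_i)-\mathbb E_PH(f_i)\big).$$
Restricting $P$ to uniform distributions on $k$ models, with repetition, and dividing by $\log g$ gives a statistic in the sense of Section 3.

The restriction loses at most $(g-1)/k$. To see this, draw $k$ models independently from $P$. Let $\hat q$ be their mean prediction at input $i$, and let $q=\mathbb E_Pf_i$. The expected loss at this input is
$$H(q)-\mathbb EH(\hat q)=\mathbb E\,\mathrm{KL}(\hat q\,\|\,q)\le\sum_{y:q_y>0}\frac{\operatorname{Var}(\hat q_y)}{q_y}\le\frac{g-1}k .$$
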